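\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\cR}{\mathcal R}
\newcommand{\cK}{\mathcal K}
\newcommand{\cD}{\mathcal D}
\newcommand{\cS}{\mathcal S}
\newcommand{\cB}{\mathcal B}
\newcommand{\cL}{\mathcal L}
\newcommand{\one}{\mathbf 1}
\newcommand{\Frac}{\operatorname{Frac}}
\newcommand{\fb}{\mathbin{@}}
\newcommand{\dfb}{\mathbin{\check{@}}}
\newcommand{\sfb}{\mathbin{\bar{@}}}

\title{From Formal to Analytic Equivalence under\\ Multiplicative Dynamic and Static Output Feedback}
\author{Claude}
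\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Multiplicative output feedback acts on Chen-Fliess series through a group of formal, possibly divergent, controllers. This paper asks when two finite-dimensional analytic plants in one orbit are connected by an actual controller. For dynamic feedback, suppose that the plant has independent outputs, a rank condition met by every single-output plant and every right invertible plant. Then a formal controller connecting the two plants is itself a finite-dimensional analytic system, whose dimension is at most the sum of theirs. No relative degree or regularity at the initial state is assumed. For static feedback, formal equivalence to a given plant implies analytic equivalence exactly when its minimal output map is regular in the sense of Gabrielov, which always holds for one or two outputs. In these cases a formal normal form gives a complete set of analytic invariants. For polynomial plants of bounded dimension and degree with independent outputs, dynamic equivalence is determined by finitely many coefficients. Both dynamic results fail for additive feedback, and the first can fail for two outputs without the rank condition.
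\end{abstract}

\section{Introduction}

Let a plant be given by a Chen-Fliess series $F_c$ \citep{F81}, and let its input be $u=v\,F_d[y]$ or $u=v\,f_d(y)$, where $y$ is the output and the product is componentwise. \citet{V22} computed the generating series of both closed loops and showed that they define actions of Abelian groups on the plant. Convergence and the feedback invariants were left as open problems. \citet{EV23} gave a Hopf algebra for computing the dynamic product and proved that class and relative degree are invariant in the single-input single-output (SISO) case. Earlier, \citet{GE17} treated the SISO affine feedback group, and \citet{GD18} described invariants under a class of dynamic output feedback laws for generic SISO plants with finite Lie rank and full relative degree.

The two problems are linked. The groups consist of formal series, so their invariants can only show that a formal controller exists. Such a controller may diverge, and a convergent one may have no finite-dimensional realization. The structural theory of model matching \citep{DI86,MPC91} builds compensators by inverting a decoupling matrix, which requires the initial state to be a regular point. At other points the obstruction is real: for additive feedback, two polynomial SISO plants can be connected by divergent controllers only (Example~\ref{ex:add}).

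The objective here is to show that multiplicative feedback behaves differently. Call a series \emph{realizable} if it has a finite-dimensional analytic input-affine realization, and write $\rho(c)$ for the least dimension of one. Inputs that have no effect on the plant are discarded throughout. There are three main results, each for any number of inputs.
\begin{enumerate}
\item Let $c$ be realizable with independent outputs (Definition~\ref{def:ind}). This covers all single-output plants and all right invertible plants. If a formal dynamic controller $d$ gives a realizable closed loop $e$, then $d$ is realizable and $\rho(d)\le\rho(c)+\rho(e)$ (Theorem~\ref{thm:dyn}).
\item Let $c$ be proper and realizable. Every realizable series that is formally equivalent to $c$ by static feedback is analytically equivalent to it if and only if the output map of a minimal realization of $c$ is Gabrielov regular (Theorem~\ref{thm:stat}).
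\item For polynomial plants of bounded dimension and degree with independent outputs, there is a uniform length $L$ such that dynamic equivalence on words of length at most $L$ implies equivalence by a realizable controller (Theorem~\ref{thm:fin}).
\end{enumerate}
The first two results turn a formal normal form into a complete set of analytic invariants (Corollary~\ref{cor:inv}).

The reason behind these results is that the loop gain satisfies integral equations in which the integral term is of lower order than the multiplication term, however degenerate the plant is. This gives convergence along polynomial inputs. A maximum principle then carries the estimates for the controller across the singular set. The question is analogous to the convergence problem for formal CR maps \citep{BER00}, and the theorems of \citet{G73} and \citet{EH77} on composite functions are used as tools.

Section~\ref{sec:pre} collects the preliminaries and a realization criterion. Section~\ref{sec:gain} studies the loop gain. Sections~\ref{sec:dyn} and~\ref{sec:stat} treat dynamic and static feedback, and Section~\ref{sec:inv} treats the invariants. Conclusions follow in the last section.

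\section{Preliminaries}\label{sec:pre}

Let $X=\{x_0,\ldots,x_m\}$ with $m\ge1$, and let $\cR=\R\langle\langle X\rangle\rangle$. The coefficient of a word $\eta$ in $a$ is $(a,\eta)$, extended linearly to polynomials in place of $\eta$. \emph{Products and inverses of series are always shuffle products and inverses}, taken componentwise for vectors. With this product $\cR$ is an integral domain. Words and Lie polynomials are multiplied by catenation. A series is \emph{proper} if its constant term is zero, and a vector is \emph{purely improper} if none of its components is proper. Write $\one=(1,\ldots,1)$. For a vector $k=(k_1,\ldots,k_m)$ put $k_0=1$ and $k^\eta=\prod_i k_i^{|\eta|_{x_i}}$.

The \emph{shifts} of $a$ are defined by $(\partial_\eta a,\xi)=(a,\eta\xi)$. With $\partial_i=\partial_{x_i}$ one has $\partial_{\eta x_i}=\partial_i\partial_\eta$. For $P$ in the free Lie algebra $\cL$ over $X$, the map $\partial_P$ is a derivation of $\cR$. If $z\in\cR^n$ is proper and $\varphi$ is a commutative formal series, then $\varphi(z)\in\cR$ is defined by substitution, and the chain rule holds. This is the Wiener-Fliess composition product. Let $\R\{z\}$ be the ring of all $\varphi(z)$ with $\varphi$ convergent.

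\subsection{Chen-Fliess Series and Realizations}

A series $a$ is \emph{locally convergent} if $|(a,\eta)|\le AM^{|\eta|}|\eta|!$ for some $A,M>0$. Its shifts are then locally convergent too. A \emph{realization} of $c\in\cR^q$ is a system
\[
\dot z=f_0(z)+\sum_{i=1}^m u_if_i(z),\qquad z(0)=0\in\R^n,\qquad y=h(z),
\]
analytic near $0$, with generating series $c$. Equivalently, $c=h(z)$, where the \emph{state series} $z\in\cR^n$ is the unique proper solution of $\partial_iz=f_i(z)$, $0\le i\le m$. Realizable series are locally convergent by Cauchy's estimates.

The \emph{Lie rank} $\rho(w)$ of a vector series $w$ is the rank of the matrix with entries $(w_l,\eta P)$, whose rows are indexed by $(l,\eta)$ and whose columns are indexed by $P\in\cL$. For realizable $w$ it is the least dimension of a realization; see Lemma~\ref{lem:real}.

\begin{lemma}\label{lem:rank}
Let $z\in\cR^n$ be proper. If all shifts of $w$ lie in $\Frac\R\{z\}$, then $\rho(w)\le n$.
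\end{lemma}
\begin{proof}
For each shift $a$, the chain rule gives a row vector $\nabla a$ over $\Frac\cR$ with $\partial_Pa=\nabla a\cdot\partial_Pz$ for all $P\in\cL$. So all minors of order $n+1$ of the matrix $(\partial_P\partial_\eta w_l)$ vanish. Now take constant terms.
\end{proof}

\subsection{Interconnections of Chen-Fliess Series}

The facts in this subsection are from \citet{GL05}, \citet{GE17} and \citet{V22}. For $k\in\cR^m$, let $\Phi_k(a)$ be the multiplicative mixed composition product, that is, the generating series of $v\mapsto F_a[vF_k[v]]$. For $c\in\cR^q$ and a series $g$ over $X'=\{x'_0,\ldots,x'_q\}$, let $g\circ c$ be the generating series of the cascade. The maps $a\mapsto\Phi_k(a)$ and $g\mapsto g\circ c$ are continuous algebra homomorphisms that preserve constant terms. They satisfy
\begin{gather}
\partial_i\Phi_k(a)=k_i\,\Phi_k(\partial_ia)\qquad(0\le i\le m),\label{eq:phi}\\
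\partial_0(g\circ c)=\sum_{j=0}^qc_j\,\big((\partial'_jg)\circ c\big),\qquad \partial_i(g\circ c)=0\quad(i\ge1),\label{eq:comp}
\end{gather}
where $c_0=1$ and $\partial'$ denotes shifts over $X'$.

A \emph{formal controller} is a purely improper vector $d$ with $m$ components. In the dynamic case it is a series over $X'$, and $d[c]:=d\circ c$. In the static case it is a commutative series in $q$ variables, $c$ is proper, and $d[c]:=d(c)$. In both cases $d[\Phi_k(c)]=\Phi_k(d[c])$. The closed-loop series is the unique solution $e$ of
\begin{equation}\label{eq:loop}
e=\Phi_k(c),\qquad k=d[e].
\end{equation}
The series $k$ is called the \emph{loop gain}. The solution is written $c\dfb d$ in the dynamic case, $c\sfb d$ in the static case, and $c\fb d$ when either is meant.

The main theorems of \citet{V22} show that $c\fb d$ depends on $d$ only through $d[c]$, and that
\[
(c\fb d_1)\fb d_2=c\fb(d_1d_2),\qquad c\fb\one=c .
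\]
Iterating \eqref{eq:loop} shows that each coefficient of $c\fb d$ is a polynomial in the coefficients of $c$ and $d$. A constant controller $\lambda$ multiplies $(c,\eta)$ by $\lambda^\eta$.

A letter $x_i$, $i\ge1$, that is absent from the support of $c$ is absent from its whole orbit, and then $d_i$ has no effect. \emph{It is therefore assumed that every input letter occurs in the support of the plant.}

\subsection{Composite Analytic Functions}

A formal series that is a quotient of two convergent series is convergent, by faithful flatness of completion. An analytic germ $h:(\R^n,0)\to(\R^q,0)$ is \emph{regular} in the sense of Gabrielov if the generic rank of its Jacobian equals the Krull dimension of $\R\{y\}/\{g:g\circ h=0\}$.

\begin{theorem}[\citealp{G73,EH77,I89}; see \citealp{BCR21}, Theorem 1.6]\label{thm:gab}
The germ $h$ is regular if and only if every convergent series $g\circ h$, with $g$ formal, equals $\tilde g\circ h$ for some convergent $\tilde g$. If $h$ has generic rank $q$, then $g$ itself converges whenever $g\circ h$ does.
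\end{theorem}

The real statement follows from the complex one by taking real and imaginary parts.

\subsection{A Realization Criterion}

Fix $N\ge1$ and commuting variables $\theta_0$ and $\theta_{il}$, where $1\le i\le m$ and $1\le l\le N$. Put
\[
\ell_0=\theta_0,\qquad\ell_i=\sum_l\theta_{il},\qquad E=\theta_0\frac{\partial}{\partial\theta_0}+\sum_{i,l}l\,\theta_{il}\frac{\partial}{\partial\theta_{il}} .
\]
Define a continuous linear map $T_N:\cR\to\R[[\theta]]$ by $T_N\emptyset=1$ and $T_N(x_i\eta)=E^{-1}(\ell_i\,T_N\eta)$. Under the substitution $\theta_0=t$, $\theta_{il}=a_{il}t^l$, the polynomial $T_N\eta$ becomes the iterated integral of the input $u_i=\sum_la_{il}t^{l-1}$. Hence $T_N$ is an algebra homomorphism, and it maps words of length $s$ to forms of degree $s$.

The kernels of the $T_N$ decrease with $N$. Their intersection is zero, because iterated integrals are linearly independent \citep{F81} and polynomial inputs are dense in $L_1$.

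Call $a$ \emph{weakly convergent} if $T_Na$ converges for all large $N$, and hence for all $N$. The coefficients of $T_N\eta$ are nonnegative with sum at most $N^{|\eta|}/|\eta|!$, so locally convergent series are weakly convergent. If $z$ is proper and weakly convergent, then so is every element of $\R\{z\}$. The same holds for every element of $\cR\cap\Frac\R\{z\}$, as one sees by taking $N$ so large that $T_N$ does not annihilate the denominator.

The next lemma is a variant of the realization theorem of \citet{F83}, with a weaker convergence hypothesis. Its formal part is the construction of \citet{R86}. See \citet{J00} and \citet{BLM26} for other convergence criteria.

\begin{lemma}\label{lem:real}
Suppose that $\rho(w)=n<\infty$ and that all shifts of $w$ are weakly convergent. Then $w$ has a realization of dimension $n$ whose state series $z$ has the following properties.
\begin{enumerate}
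\item[(i)] The map $\varphi\mapsto\varphi(z)$ is injective on formal series, and $\cR\cap\Frac\R\{z\}=\R\{z\}$.
\item[(ii)] If $\varphi$ is formal and $\varphi(z)$ is weakly convergent, then $\varphi$ converges.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\mathfrak h=\{P\in\cL:(w_l,\eta P)=0\text{ for all }l,\eta\}$, which has codimension $n$. Choose a basis $H_1,H_2,\ldots$ of $\mathfrak h$ whose components of top degree, $\bar H_1,\bar H_2,\ldots$, are linearly independent. Complete the $\bar H_j$ to a basis of $\cL$ by homogeneous elements $P_1,\ldots,P_n$. The ordered monomials $P^\alpha H^\beta$ form a Poincar\'e-Birkhoff-Witt basis of $\R\langle X\rangle$.

Let $S_i\in\cR$ be the element of the dual basis corresponding to $P_i$. Then $S^\alpha/\alpha!$ is dual to $P^\alpha$ \citep[Theorem 5.3]{R93}. The map $\pi(a)=\sum_\alpha(a,P^\alpha)s^\alpha/\alpha!$ is an algebra homomorphism from $\cR$ to $\R[[s]]$, and $\pi(\varphi(S))=\varphi$. Every shift of $w$ vanishes on the monomials with $\beta\ne0$, so it is a formal series in $S$.

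Choose $n$ shifts of components of $w$ and remove their constant terms, so that the resulting $z_1,\ldots,z_n$ satisfy $\det\big((z_i,P_j)\big)\ne0$. Then $z$ and $S$ differ by a formal change of coordinates. Hence $w=h(z)$ and $\partial_iz=f_i(z)$ with $h$ and $f_i$ formal. After the same change of coordinates, $\pi(\varphi(z))=\varphi$.

The component $\bar S_i$ of lowest degree of $S_i$ is dual to $P_i$ in the homogeneous basis $P^\alpha\bar H^\beta$. So the $\bar S_i$ are algebraically independent. The kernels of $T_N$ on $\R[\bar S]$ form a decreasing chain of prime ideals with zero intersection in a ring of finite dimension. They are therefore zero for large $N$, and then the Jacobian of $T_N\bar S$ has a nonzero minor of order $n$. This minor is the lowest term of the corresponding minor for $T_NS$. Thus the convergent map $T_Nz$ has generic rank $n$.

Since $T_N(\varphi(z))=\varphi\circ T_Nz$, Theorem~\ref{thm:gab} gives (ii). In particular $h$ and the $f_i$ converge. For (i), injectivity follows from $\pi(\varphi(z))=\varphi$. Suppose $\psi(z)a=\varphi(z)$ with $\psi\ne0$ and $\varphi,\psi$ convergent. Then $\psi\,\pi(a)=\varphi$, so $\pi(a)$ converges. Cancelling $\psi(z)$ gives $a=\pi(a)(z)$.
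\end{proof}

Such a realization is called \emph{minimal}. Its coordinates are shifts of $w$ up to constants, so every realization of dimension $n$ differs from it by an analytic change of coordinates.

\section{The Loop Gain}\label{sec:gain}

In this section $e=c\fb d$ for a dynamic or static formal controller $d$, with loop gain $k$ and $\lambda=(k,\emptyset)$. No condition is placed on the outputs.

For $1\le j\le m$, choose a shortest word $\gamma_j$ ending in $x_j$ such that $\partial_{\gamma_j}c\ne0$. Let $b_j$ be a nonzero component of $\partial_{\gamma_j}c$, and let $b'_j$ be the same component of $\partial_{\gamma_j}e$. Put $n_{ji}=|\gamma_j|_{x_i}$ for $1\le i,j\le m$. If an input letter $x_i$ occurs in $\gamma_j$ before the last position, then $|\gamma_i|<|\gamma_j|$. So the matrix $(n_{ji})$ is unitriangular once the inputs are sorted by $|\gamma_j|$.

\begin{lemma}\label{lem:gain}
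The loop gain satisfies
\begin{equation}\label{eq:gain}
k^{\gamma_j}\,\Phi_k(b_j)=b'_j,\qquad 1\le j\le m .
\end{equation}
\end{lemma}
\begin{proof}
For $s\ge0$, let $\cB_s$ be the algebra generated by all series $g[e]$ and by the components of $\Phi_k(\partial_\beta c)$ with $|\beta|\le s$. The components of $k$ and $e$ lie in $\cB_0$. By \eqref{eq:phi}, \eqref{eq:comp} and the chain rule, $\partial_i\cB_s\subset\cB_{s+1}$. One has $\partial_ie=k_i\Phi_k(\partial_ic)$, which settles the case $|\gamma_j|=1$. By induction,
\[
\partial_\alpha e-k^\alpha\Phi_k(\partial_\alpha c)\in\cB_{|\alpha|-1}^{\,q}\qquad(|\alpha|\ge1).
\]
Let $\gamma_j=\alpha x_j$ with $|\alpha|\ge1$. By minimality, $\partial_j$ annihilates $\Phi_k(\partial_\beta c)$ for $|\beta|<|\alpha|$. In particular it annihilates $e$, and hence every $g[e]$. So it annihilates $\cB_{|\alpha|-1}$. Applying $\partial_j$ to the display gives \eqref{eq:gain}.
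\end{proof}

\subsection{Uniqueness}

Order words first by length and then lexicographically, for some order on the letters. Let $w\wedge\beta$ be the least word in the shuffle of $w$ and $\beta$. For words of fixed lengths it is strictly increasing in each argument, as one sees by using the same interleaving for both pairs. Let $\beta_j$ be the least word in the support of $b_j$.

\begin{lemma}\label{lem:tri}
Let $x_l$ be the least letter, and let $w$ begin with $x_l$. Put $a_i=(k_i,w)/\lambda_i$ for $i\ge1$ and $a_0=0$. Then
\[
\big(k^{\gamma_j}\Phi_k(b_j),\,w\wedge\beta_j\big)=\lambda^{\gamma_j\beta_j}(b_j,\beta_j)\Big(\nu_j\sum_in_{ji}a_i+\nu'_ja_l\Big)+R_j .
\]
Here $\nu_j\ge1$ and $\nu'_j\ge0$ are integers depending only on $w$ and $\beta_j$. The term $R_j$ is the value of the left side when the coefficients of $k$ at all words $\ge w$ are set to zero.
\end{lemma}
\begin{proof}
Each term in the expansion of $k^{\gamma_j}\Phi_k(b_j)$ interleaves a word $\beta$ from $b_j$ with words from $k$. Suppose that a term contributes to $w\wedge\beta_j$ and uses a word $w'\ge w$ from $k$. Comparing lengths shows that all other words from $k$ are empty, that $|w'|=|w|$ and that $|\beta|=|\beta_j|$. Monotonicity then gives $w'=w$ and $\beta=\beta_j$.

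The terms in which $w$ comes from the factor $k^{\gamma_j}$ give $\nu_j\sum_in_{ji}a_i$. In the others, by \eqref{eq:phi}, $w$ is interleaved after some letter $x_i$ of $\beta_j$ and carries the factor $a_i$. If $i\ne l$, the resulting word begins with exactly as many letters $x_l$ as $\beta_j$ does, while $w\wedge\beta_j$ begins with more. So only $i=l$ contributes.
\end{proof}

\begin{lemma}\label{lem:stab}
If $c\fb d=c$, then $d[c]$ is constant.
\end{lemma}
\begin{proof}
First let $\lambda=\one$, and suppose that $k=d[c]\ne\one$. Make $x_l$ the least letter, where $x_l$ begins a shortest word in the support of $k-\one$. Let $w$ be the least word in that support. Since $b'_j=b_j$, Lemmas~\ref{lem:gain} and~\ref{lem:tri} give $\nu_j\sum_in_{ji}a_i+\nu'_ja_l=0$ for all $j$.

If $l\ge1$, then $\partial_lk\ne0$. The feedback is then static and $\partial_lc\ne0$, so $\gamma_l=x_l$, and the $l$th equation gives $a_l=0$. If $l=0$, then $a_l=0$ by definition. As $(n_{ji})$ is invertible, all the $a_i$ vanish, which is a contradiction.

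In general write $d=\lambda d_1$. Every $d^s$ with $s\in\mathbb Z$ fixes $c$, so $(c\fb d_1^s,\eta)=(\lambda^\eta)^{-s}(c,\eta)$. The left side is a polynomial in $s$. Hence $\lambda^\eta=1$ on the support of $c$. Thus $d_1$ fixes $c$, and $d_1[c]=\one$.
\end{proof}

\subsection{Convergence and Realizability}

\begin{theorem}\label{thm:conv}
If $c$ and $e$ are locally convergent, then $k$ is weakly convergent. So is $\Phi_k(a)$ for every locally convergent $a$.
\end{theorem}
\begin{proof}
Only \eqref{eq:gain} is used. By rescaling the coefficients of $b_j$ and $a$, one may assume $\lambda=\one$. Let $p_j$ be the order of $b_j$, and let $G_j$ be the image under $T_N$ of its homogeneous part of degree $p_j$. Take $N$ so large that every $G_j$ is nonzero.

Use the norm $\|\sum g_\mu\theta^\mu\|=\sum|g_\mu|r^\mu$ on polynomials. The radii are $r_\iota=\varepsilon^{\omega_\iota}$, with rationally independent $\omega_\iota>0$. For small $\varepsilon$ one has $\|\ell_i\|\le1$, and in each $G_j$ one term has norm at least twice the total norm of the others. Hence there is $\delta>0$ with
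\begin{equation}\label{eq:div}
\|G_jH\|\ge\delta\|H\|\qquad\text{for all polynomials }H .
\end{equation}
On forms of degree $s\ge1$, the operator $E^{-1}$ has norm at most $1/s$.

Let $K=T_Nk$, with homogeneous parts $K_{i,s}$. Put $\kappa_s=\max_i\|K_{i,s}\|$ and $\kappa(\tau)=\sum_s\kappa_s\tau^s$, so that $\kappa_0=1$. Write $H\ll\phi$ if the part of degree $s$ of $H$ has norm at most $[\tau^s]\phi$ for every $s$. The series $I_\eta=T_N\Phi_k(\eta)$ satisfy $I_\emptyset=1$ and $I_{x_i\eta}=E^{-1}(\ell_iK_iI_\eta)$. By induction, $I_\eta\ll(\tau\kappa)^{|\eta|}/|\eta|!$. So for locally convergent $a$ of order $p$ there are $A,M$ with
\begin{equation}\label{eq:maj}
T_N\Phi_k(a)=\sum_\eta(a,\eta)I_\eta\ll\frac{A(M\tau\kappa)^p}{1-M\tau\kappa}.
\end{equation}
It remains to prove that $\kappa$ converges.

Apply $T_N$ to \eqref{eq:gain} and take the part of degree $s+p_j$, where $s\ge1$. Parts of $K$ of degree above $s$ do not contribute. A part of degree $s$ contributes only if $|\eta|=p_j$ and all other factors $K_i$ are replaced by $1$. Therefore
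\[
G_j\sum_in_{ji}K_{i,s}+J_{j,s}+J'_{j,s}=(T_Nb'_j)_{s+p_j}.
\]
Here $J_{j,s}$ collects the terms in which some $K_{i,s}$ occurs inside an $I_\eta$ with $|\eta|=p_j$, and $J'_{j,s}$ involves only parts of $K$ of degree below $s$.

The number of terms in $J_{j,s}$ does not depend on $s$, and in each of them the outermost $E^{-1}$ acts in degree $s+p_j$. So $\|J_{j,s}\|\le C_1\kappa_s/s$. Let $\kappa_{<s}$ be the truncation of $\kappa$ below degree $s$, and let $\nu=\max_j(|\gamma_j|+p_j)$. Apply \eqref{eq:maj} to the truncation of $K$, and use the convergence of $T_Nb'_j$. For $M\ge1$ large enough, the norms of $J'_{j,s}$ and of the right side are at most $C_2\sigma_s$, where
\[
\sigma_s=[\tau^s]\,\frac{\kappa_{<s}^{\,\nu}}{1-M\tau\kappa_{<s}}\ \ge\ M^s .
\]
By \eqref{eq:div} and the invertibility of $(n_{ji})$, it follows that $\kappa_s\le C_3(\kappa_s/s+\sigma_s)$. All constants are independent of $s$. Thus $\kappa_s\le C\sigma_s$ for large $s$, and for all $s\ge1$ after enlarging $C$.

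Finally, let
\[
\Psi(\tau,\omega)=\frac{(1+\omega)^\nu}{1-M\tau(1+\omega)}-1-\nu\omega .
\]
This series has nonnegative coefficients, and $\Psi(0,0)=\Psi_\omega(0,0)=0$. Moreover $\sigma_s=[\tau^s]\Psi(\tau,\kappa-1)$, which depends only on $\kappa_1,\ldots,\kappa_{s-1}$. By the implicit function theorem, $\omega=C\Psi(\tau,\omega)$ has a convergent solution with $\omega(0)=0$. Induction on $s$ shows that it majorizes $\kappa-1$.
\end{proof}

\begin{theorem}\label{thm:gain}
If $c$ and $e$ are realizable, then the vector $(e,k)$ is realizable, and its Lie rank is at most $\rho(c)+\rho(e)$.
\end{theorem}
\begin{proof}
Let $\zeta$ and $z'$ be the state series of minimal realizations of $c$ and $e$, and put $z=\Phi_k(\zeta)$. Then $\partial_iz=k_if_i(z)$, where the $f_i$ are the vector fields of $c$. The series $\Phi_k(b_j)$ lies in $\R\{z\}$. It is nonzero, since $\Phi_k$ only rescales the coefficients of lowest order. Also $b'_j\in\R\{z'\}$.

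By \eqref{eq:gain} and unitriangularity, each $k_i$ is a Laurent monomial in the $\Phi_k(b_j)$ and $b'_j$. So $k_i$ belongs to $\mathcal F=\Frac\R\{z,z'\}$. It follows that $\mathcal F$ is stable under all $\partial_i$, and hence contains all shifts of $(e,k)$. Lemma~\ref{lem:rank} gives the rank bound. By Theorem~\ref{thm:conv}, $(z,z')$ is weakly convergent, and therefore so are these shifts. Lemma~\ref{lem:real} completes the proof.
\end{proof}

\section{Realizable Plants Under Multiplicative Dynamic Output Feedback}\label{sec:dyn}

Theorem~\ref{thm:gain} realizes the gain as a system driven by the input. The task now is to realize it as a system driven by the output alone.

Let $\cK_c$ be the subfield of $\Frac\cR$ generated over $\R$ by the shifts of the components of $c$. Let $\cD_c$ be the $\cK_c$-span of the derivations $\partial_P$, $P\in\cL$. It is closed under brackets. Let $\cS_c$ be the smallest $\cK_c$-subspace of $\cD_c$ such that
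\begin{enumerate}
\item[(a)] $\partial_1,\ldots,\partial_m\in\cS_c$;
\item[(b)] $\cS_c$ is closed under brackets;
\item[(c)] $[\partial_0,Y]\in\cS_c$ whenever $Y\in\cS_c$ and $Yc=0$.
\end{enumerate}
This is the series version of the smallest involutive conditioned invariant distribution containing the input vector fields \citep{DPI00}.

\begin{definition}\label{def:ind}
The plant $c\in\cR^q$ has \emph{independent outputs} if the vectors $Y_1\cdots Y_sc$, with $s\ge1$ and $Y_i\in\cS_c$, span $\cK_c^q$.
\end{definition}

The rank is taken over a field of series, so the relevant determinants may vanish at the initial state. The definition allows $q>m$; an example is $y=(z,z^2,\ldots,z^q)$ with $\dot z=u$.

Recall that a realization is \emph{right invertible} if the differentials of all the time derivatives $y_j^{(s)}$, $s\ge0$, are linearly independent over the meromorphic functions of $z,u,\dot u,\ldots$ \citep{DGM89}.

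\begin{lemma}
A plant has independent outputs if $q=1$, or if it has a right invertible minimal realization.
\end{lemma}
\begin{proof}
Let $q=1$, and suppose that $\cS_c$ annihilates $c$. By (c), $\cS_c$ contains $\operatorname{ad}_{\partial_0}^s\partial_i$ for all $s\ge0$ and $i\ge1$. Induction on $s$ gives $\partial_i\partial_0^sc=0$. Then no input letter occurs in $c$, contrary to assumption.

For the second claim, let $\Delta$ be the space of meromorphic vector fields spanned by those induced by $\cS_c$, and let $\Omega$ be its annihilator. Then $\Delta$ is involutive, contains $f_1,\ldots,f_m$, and satisfies $[f_0,\Delta\cap\ker dh]\subset\Delta$. Dually, the time derivative of a form in $\Omega$ lies in the span of $\Omega$ and $dy_1,\ldots,dy_q$.

Suppose the vectors $Yc$ span a space of dimension $p<q$. Then $p$ of the forms $dy_j$ span all of them modulo $\Omega$. By induction, the $dy_j^{(s)}$ with $s\le t$ lie in the span of $\Omega$ and the first $t+1$ derivatives, of orders $0$ to $t$, of these $p$ forms. Hence $q(t+1)\le\rho(c)+p(t+1)$ for all $t$, which is impossible.
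\end{proof}

\begin{lemma}\label{lem:D}
If $c$ has independent outputs, there are $D_0,\ldots,D_q\in\cD_c$ such that
\begin{equation}\label{eq:D}
(\partial'_jg)\circ c=D_j(g\circ c)\qquad\text{for all series }g\text{ over }X'.
\end{equation}
In particular, $g\mapsto g\circ c$ is injective.
\end{lemma}
\begin{proof}
The elements of $\cD_c$ that annihilate every $g\circ c$ form a subspace. It satisfies (b), and it satisfies (a) and (c) by \eqref{eq:comp}. So it contains $\cS_c$.

Put $a=g\circ c$ and $a_j=(\partial'_jg)\circ c$. For $Y_1,\ldots,Y_s\in\cS_c$, equation \eqref{eq:comp} gives
\[
\sum_{j=1}^q(Y_1\cdots Y_sc_j)\,a_j=Y_1\cdots Y_s\partial_0a=[Y_1,[\ldots,[Y_s,\partial_0]\ldots]]\,a .
\]
The operator on the right belongs to $\cD_c$. Choose $q$ of these equations with an invertible matrix and solve them to get $D_1,\ldots,D_q$. Then set $D_0=\partial_0-\sum_{j\ge1}c_jD_j$. If $g\circ c=0$, then $(\partial'_\eta g)\circ c=0$ for all $\eta$, and taking constant terms gives $g=0$.
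\end{proof}

The next theorem is a division theorem for cascades.

\begin{theorem}\label{thm:div}
Let $c$ have independent outputs, and let $g$ be a vector series over $X'$. If $w=(c,g\circ c)$ is realizable, then $g$ is realizable and $\rho(g)\le\rho(w)$.
\end{theorem}
\begin{proof}
Let $z\in\cR^n$ be the state series of a minimal realization of $w$, and identify $\R\{z\}$ with the ring of convergent series in $n$ variables. This ring is stable under shifts, and its fraction field contains $\cK_c$. So each $D_j$ induces a meromorphic vector field $Q_j/W$, with $Q_j$ and $W\ne0$ analytic.

Put $\varphi_\eta=(\partial'_\eta g)\circ c$. By \eqref{eq:D}, $\varphi_{\eta x'_j}=D_j\varphi_\eta$. Lemma~\ref{lem:real}(i) and induction show that every $\varphi_\eta$ is an analytic germ. Its value at the origin is $(g,\eta)$.

Choose a polydisc $U\subset\C^n$ on which $\varphi_\emptyset$, $W$ and the $Q_j$ are holomorphic. Choose a closed disc $\Gamma\subset U$, centered at $0$ in a complex line, such that $W$ has no zero on $\Gamma\setminus\{0\}$. Each $\varphi_\eta$ is the germ of a meromorphic function on $U$ that is holomorphic where $W\ne0$. It is also holomorphic at $0$, so its restriction to $\Gamma$ is holomorphic.

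The vector fields $Q_j/W$ are holomorphic on a fixed neighborhood of the circle $\partial\Gamma$ in $\C^n$. Cauchy's estimates for iterated Lie derivatives give $|\varphi_\eta|\le AM^{|\eta|}|\eta|!$ on that circle. By the maximum principle, the same bound holds for $(g,\eta)=\varphi_\eta(0)$. Thus $g$ is locally convergent.

For a Lie polynomial $P$ over $X'$ one has $\varphi_{\eta P}=D_P\varphi_\eta$, where $D_P$ is a combination of brackets of the $D_j$. It is a meromorphic vector field in $n$ variables. So all minors of order $n+1$ of the matrix $(\varphi_{\eta P})$ vanish identically. Evaluation at $0$ gives $\rho(g)\le n$. Lemma~\ref{lem:real}, applied over $X'$, shows that $g$ is realizable.
\end{proof}

The first main result now follows.

\begin{theorem}\label{thm:dyn}
Let $c$ be realizable with independent outputs, let $d$ be a formal dynamic controller, and let $e=c\dfb d$. Then $e$ is realizable if and only if $d$ is realizable. In that case
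\[
|\rho(c)-\rho(e)|\le\rho(d)\le\rho(c)+\rho(e).
\]
Moreover, $d$ is determined by $c$, $e$ and $(d,\emptyset)$.
\end{theorem}
\begin{proof}
The series $d$ is realizable if and only if $d^{-1}$ is, with the same Lie rank, since it suffices to invert the output functions. Also $c=e\dfb d^{-1}$, with loop gain $d^{-1}\circ c$.

Suppose $e$ is realizable. Theorem~\ref{thm:gain}, with $c$ and $e$ exchanged, shows that $(c,d^{-1}\circ c)$ is realizable with Lie rank at most $\rho(c)+\rho(e)$. Theorem~\ref{thm:div} then gives the realizability of $d$ and the upper bound.

Conversely, suppose $d$ is realizable. Connecting the realizations shows that $e$ is realizable with $\rho(e)\le\rho(c)+\rho(d)$. In the same way $\rho(c)\le\rho(e)+\rho(d)$.

Finally, if $\tilde d$ gives the same closed loop and has the same constant term, then $(\tilde dd^{-1})\circ c=\one$ by Lemma~\ref{lem:stab}. Lemma~\ref{lem:D} gives $\tilde d=d$.
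\end{proof}

The two examples below show that the theorem needs both the multiplicative form of the loop and some condition on the outputs. Both use the states
\[
\dot t=1,\qquad\dot\zeta_1=\zeta_2,\qquad\dot\zeta_2=u,
\]
with zero initial values. Their series are $x_0$, $x_0x_1$ and $x_1$.

\begin{example}\label{ex:add}
Consider additive feedback $u=v+F_d[y]$. Take the plant $y=\zeta_1-t^2\zeta_2$ and the target $y=\zeta_1-t^2\zeta_2+t^2$. For $v=0$, any controller that achieves the target must produce $u=\phi''(t)$, where $\phi\in t^2\R[[t]]$ and $\phi-t^2\phi'=t^2$. The only solution is the divergent series $\phi=\sum_{s\ge2}(s-1)!\,t^s$. The formal controller that adds $\phi''(t)$ does achieve the target. No locally convergent $d$ does, because $F_d[t^2](t)$ would be analytic.
\end{example}

\begin{example}\label{ex:two}
This example adapts the construction of \citet{G71}. Take the two outputs
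\[
y_1=\zeta_1+t\zeta_2,\qquad y_2=e^{\zeta_1}(1+t\zeta_2),
\]
so that $x'_0\circ c=t$, $x'_1\circ c=t\zeta_1$ and $x'_2\circ c=te^{\zeta_1}$. Integration by parts gives
\[
\frac1{s!}\int_0^\sigma r^s(\sigma-r)^se^r\,dr=A_s(\sigma)e^\sigma+B_s(\sigma),
\]
where $A_s$ and $B_s$ are polynomials of degree at most $s$ and $|A_s(0)|=(2s)!/s!$. Hence the formal series
\[
g(\xi_0,\xi_1,\xi_2)=\sum_{s\ge0}\xi_0^s\big(A_s(\xi_1/\xi_0)\,\xi_2+B_s(\xi_1/\xi_0)\,\xi_0\big)
\]
diverges, while
\[
G(\tau,\sigma):=g(\tau,\tau\sigma,\tau e^\sigma)=\tau\int_0^\sigma e^{r+\tau r(\sigma-r)}\,dr
\]
is entire. Put $d=1+g(x'_0,x'_1,x'_2)$. Then $d\circ c=1+G(t,\zeta_1)$, so $c\dfb d$ is realized by replacing $u$ with $v(1+G(t,\zeta_1))$.

Suppose that a locally convergent $\tilde d$ gives the same closed loop. By Lemma~\ref{lem:stab}, $\tilde d\circ c=\lambda\,(d\circ c)$ for a constant $\lambda\neq0$. Let $P=x_0x_1-x_1x_0$, and consider the algebra homomorphism
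\[
\chi:\cR\to\R[[\tau,\sigma]],\qquad\chi(a)=\big(a,\exp(\tau x_0)\exp(\sigma P)\big).
\]
It sends $t,\zeta_1,\zeta_2$ to $\tau,\sigma,0$, so $\chi(c)=(\sigma,e^\sigma)$. It also satisfies $\chi(\partial_0a)=\partial\chi(a)/\partial\tau$.

For $a=\eta\circ c$, equation \eqref{eq:comp} shows that $\partial_Pa=\partial_1\partial_0a$ is a multiple of $t$. Since $\partial_Pt=0$, it follows that $\chi(a)|_{\tau=0}=(a,\emptyset)$. Induction with \eqref{eq:comp} now gives
\[
\chi(\tilde d\circ c)=\tilde g(\tau,\tau\sigma,\tau e^\sigma),\qquad
\tilde g(\xi)=\sum_\eta\frac{(\tilde d,\eta)}{|\eta|!}\prod_{j=0}^2\xi_j^{|\eta|_{x'_j}} .
\]
The series $\tilde g$ converges. The substitution $\xi=(\tau,\tau\sigma,\tau e^\sigma)$ is injective on formal series, because $e^\sigma$ is transcendental over $\R(\sigma)$. So $\tilde g=\lambda(1+g)$, a contradiction. These two realizable plants are therefore formally equivalent, but not by any locally convergent controller.
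\end{example}

\section{Realizable Plants Under Multiplicative Static Output Feedback}\label{sec:stat}

For static feedback the plants on which formal equivalence implies analytic equivalence can be characterized exactly.

\begin{theorem}\label{thm:stat}
Let $c$ be proper and realizable, and let $h$ be the output map of a minimal realization. The following are equivalent.
\begin{enumerate}
\item[(i)] The germ $h$ is regular.
\item[(ii)] Whenever $c\sfb d$ is locally convergent, it equals $c\sfb\tilde d$ for some convergent $\tilde d$.
\item[(iii)] Whenever $c\sfb d$ is realizable, it equals $c\sfb\tilde d$ for some convergent $\tilde d$.
\end{enumerate}
They always hold if $q\le2$. They also hold if $h$ has generic rank $q$, and then $d$ itself converges in (ii).
\end{theorem}
\begin{proof}
Let $z$ be the state series. Assume (i), and let $e=c\sfb d$ be locally convergent. The loop gain of $c=e\sfb d^{-1}$ is $(d^{-1}\circ h)(z)$, where $\circ$ is the composition of commutative series. It is weakly convergent by Theorem~\ref{thm:conv}. So $d^{-1}\circ h$ converges by Lemma~\ref{lem:real}(ii), and hence so does $d\circ h$. Theorem~\ref{thm:gab} gives a convergent $\tilde d$ with $\tilde d\circ h=d\circ h$, and $\tilde d=d$ if the generic rank is $q$. Then $\tilde d[c]=d[c]$, so the closed loops agree. This proves (ii), which implies (iii).

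Assume (iii), and let $g$ be formal with $g\circ h$ convergent. One may suppose $g(0)=0$. For $d=(1+g)\one$, the closed loop is realized by multiplying $f_1,\ldots,f_m$ by $1+g\circ h$. Let $\tilde d$ be a convergent controller with the same closed loop. Lemma~\ref{lem:stab} gives $d[c]=\lambda\,\tilde d[c]$ with $\lambda$ constant. By Lemma~\ref{lem:real}(i), $g\circ h=(\lambda_1\tilde d_1-1)\circ h$. So $h$ is regular by Theorem~\ref{thm:gab}.

Germs of generic rank $0$ or $q$ are regular. For $q\le2$ it remains to treat generic rank one. Complexify, and choose a line through $0$ on which $h$ is not constant. Its image is a curve germ. At points of the line close to $0$ but different from it, $h$ has constant rank one and the line is transverse to the fibers. So $h$ maps a neighborhood of such a point into the curve. By the identity theorem it maps the whole germ into the curve, and $h$ is regular.
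\end{proof}

The bound $q\le2$ is sharp. The plant $\dot t=1$, $\dot\zeta=u$, $y=(t,t\zeta,te^\zeta)$ has an output map of generic rank two that satisfies no analytic relation, as noted in Example~\ref{ex:two}.

\section{Feedback Invariants}\label{sec:inv}

\subsection{A Complete Set of Invariants}

The formal orbits are described by the usual cross-section argument for unipotent groups; compare \citet{P67}. Let $\mathcal G$ be the group of formal controllers, dynamic or static, with constant term $\one$. The logarithm identifies it with a vector space.

Enumerate the coefficient positions $(j,\eta)$ of a plant in order of increasing word length. Call a position \emph{movable} for $c$ if some $d\in\mathcal G$ changes the coefficient of $c$ at that position and at no earlier one.

\begin{lemma}\label{lem:nf}
The orbit $c\fb\mathcal G$ contains exactly one series $c^\natural$ that vanishes at all movable positions. A plant $e$ is formally equivalent to $c$ if and only if there is $\lambda\in(\R\setminus\{0\})^m$ with
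\begin{equation}\label{eq:nf}
(e^\natural,\eta)=\lambda^\eta(c^\natural,\eta)\qquad\text{for all }\eta .
\end{equation}
\end{lemma}
\begin{proof}
For $d\in\mathcal G$, iteration of \eqref{eq:loop} shows that $(c\fb d,\eta)-(c,\eta)$ depends only on coefficients of $c$ and $d$ at words shorter than $\eta$. So $d$ preserves the first position at which two plants differ, and also their difference there. Since $\mathcal G$ is Abelian, the movable positions are the same along the orbit. It also follows that if the first change made by $d$ has size $a$, then $d^s$ makes the change $sa$ at that position and none earlier. This holds for integers $s$, and therefore for real $s$, because the coefficients are polynomials in $s$.

Hence the movable coefficients up to any length $L$ can be removed one after another. Two series in the orbit that are normalized in this way agree up to length $L$, since their first difference would be at a movable position. This gives uniqueness.

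The truncations of the controllers that achieve the normalization up to length $L$ form a coset of a subgroup that is closed under real powers. In logarithmic coordinates this is a nonempty affine space of finite dimension. An inverse system of such spaces has a nonempty limit, which gives existence. Finally, constant controllers commute with $\mathcal G$ and preserve movable positions and zero coefficients. This gives \eqref{eq:nf}.
\end{proof}

Combining the lemma with Theorems~\ref{thm:dyn} and~\ref{thm:stat} shows that there are no further analytic invariants.

\begin{corollary}\label{cor:inv}
Let $c$ and $e$ be realizable. If $c$ has independent outputs, then a realizable dynamic controller turns $c$ into $e$ if and only if their dynamic normal forms satisfy \eqref{eq:nf}. If both are proper and the minimal output map of $c$ is regular, then a convergent static controller turns $c$ into $e$ if and only if their static normal forms satisfy \eqref{eq:nf}.
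\end{corollary}

\subsection{Finite Determinacy}

\begin{theorem}\label{thm:fin}
For all $m,q,n,D$ there is an integer $L$ with the following property. Let $c$ and $e$ have polynomial realizations of dimension at most $n$ and degree at most $D$, and let $c$ have independent outputs. Suppose that $c\dfb d$ and $e$ agree on all words of length at most $L$ for some formal controller $d$. Then $e=c\dfb\tilde d$ for a realizable controller $\tilde d$.
\end{theorem}
\begin{proof}
Lemmas~\ref{lem:gain}, \ref{lem:tri}, \ref{lem:stab} and~\ref{lem:D} are algebraic and hold over any field of characteristic zero. Let $\mathcal A$ be the complex affine variety whose points consist of two polynomial realizations of dimension $n$ and degree at most $D$, together with a vector $\lambda\in(\C\setminus\{0\})^m$. The coefficients of the two series $c$ and $e$ are regular functions on $\mathcal A$.

Call a point \emph{admissible} if $c$ involves all inputs and has independent outputs. Call it \emph{solvable} if $c\dfb d=e$ for some complex $d$ with constant term $\lambda$.

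\smallskip
\emph{Claim. Every irreducible closed subset $Z\subset\mathcal A$ has a nonempty Zariski open subset $U$ such that either $U$ has no admissible point, or the solvable points form a closed subset of $U$.}
\smallskip

Regard $c$ and $e$ as series over $F=\C(Z)$. Let $z$ be the state series of $c$, and put $\cK=\Frac F[z]$, which contains $\cK_c$. Any finite set of nonzero series with coefficients in $\C[Z]$ keeps its least words on some nonempty open set. If $c$ omits an input, no point is admissible. If $e$ omits an input and $c$ does not, then no point of some open set is solvable. So assume that both involve all inputs.

Suppose first that $c$ does not have independent outputs over $F$. Choose $Y_1,\ldots,Y_s\in\cS_c$ such that the $Y_iz$ span the same subspace of $\cK^n$ as all the $Yz$ with $Y\in\cS_c$. Arrange that $Y_1c,\ldots,Y_pc$ are independent and that $Y_ic=0$ for $i>p$. The vectors
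\[
\partial_iz\ \ (i\ge1),\qquad[Y_i,Y_j]z,\qquad[\partial_0,Y_i]z\ \ (i>p)
\]
are $\cK$-combinations of the $Y_jz$. There are also $v_1,\ldots,v_t\in\cK^q$, with $t<q$, whose span contains every $Y_ic$ and every $Y_iv_j$.

These finitely many identities, and the independence of $Y_1c,\ldots,Y_pc$, persist on a nonempty open set $U$. At a point of $U$, the derivations $Y\in\cD_c$ for which $Yz$ lies in the span of the $Y_jz$ satisfy (a), (b) and (c). So they include $\cS_c$. All vectors in Definition~\ref{def:ind} then lie in the span of $v_1,\ldots,v_t$, and the point is not admissible.

Now suppose that $c$ has independent outputs over $F$. Write $D_j=Q_j/W$ in \eqref{eq:D}, where $W$ and the coefficients of the $Q_j$ belong to $\C[Z][z]$. The identity $W\cdot((\partial'_jg)\circ c)=Q_j(g\circ c)$ then holds at every point of $Z$. Choose $\gamma_j$ and $b_j$ as in Section~\ref{sec:gain}, but for $e$ in place of $c$. Make $x_0$ the least letter, and choose $U$ so that $W$ and the $b_j$ keep their least words.

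At a solvable point of $U$, the loop gain $k=d^{-1}\circ c$ of $c=e\dfb d^{-1}$ has constant term $\lambda^{-1}$. All other words in its support begin with $x_0$. Lemmas~\ref{lem:gain} and~\ref{lem:tri} give its coefficients recursively, by formulas that are regular on $U$.

Division by $W$ is also regular on $U$. Indeed, if $\beta$ is the least word of $W$, then $(Wa,w\wedge\beta)$ is a positive integer multiple of $(W,\beta)(a,w)$, plus terms involving earlier coefficients of $a$. Starting from $k$, equation \eqref{eq:D} thus gives regular formulas for the coefficients of every $(\partial'_\eta d^{-1})\circ c$, and hence for those of $d$. So there is a series $d^*$ with constant term $\lambda$ and coefficients regular on $U$ that equals the solution wherever one exists. The solvable points of $U$ are those where $c\dfb d^*=e$, which is a closed condition. The claim is proved.

By Noetherian induction, there is a constructible set $\mathcal C\subset\mathcal A$ that consists of unsolvable points and contains every admissible unsolvable point. Write $\mathcal C$ as a finite union of affine varieties. On each of them, consider the equations $(d,\emptyset)=\lambda$ and $(c\dfb d,\eta)=(e,\eta)$, $\eta\in X^*$. They form a polynomial system in the point and the countably many coefficients of $d$, and this system has no complex solution.

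Every proper ideal of a polynomial ring over $\C$ in countably many variables has a zero \citep{L52}. So some finite subsystem has no solution. Let $L$ bound the lengths of the words occurring in these finitely many subsystems.

Let $c,e,d$ be as in the statement, and put $\lambda=(d,\emptyset)$. The corresponding point is admissible and lies outside $\mathcal C$, so it is solvable. The solution $\tilde d$ is unique by Lemmas~\ref{lem:stab} and~\ref{lem:D}, and is therefore real. It is realizable by Theorem~\ref{thm:dyn}.
\end{proof}

No such bound exists for additive feedback. With the states of Example~\ref{ex:add}, take the plant $y=\mu\zeta_1-t\zeta_2$, and let the target be this output plus $t^2e^t$. Both have polynomial realizations whose dimension and degree do not depend on $\mu$. Matching requires $(\mu-s)\phi_s=1/(s-2)!$ for all $s\ge2$, where $\phi=\sum_s\phi_st^s$. For an integer $\mu\ge3$, matching is thus possible on all words of length less than $\mu$, but not on those of length $\mu$.

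\section{Conclusions and Future Work}

For realizable plants with independent outputs, the formal multiplicative dynamic feedback group produces no realizable closed loop that a finite-dimensional analytic controller does not already produce. For static feedback the corresponding statement holds exactly when the minimal output map is regular. In both cases the formal invariants are complete analytic invariants. In the dynamic case, finitely many coefficients suffice for polynomial plants of bounded dimension and degree.

Two questions remain open. The length $L$ in Theorem~\ref{thm:fin} comes from a Noetherian argument and is not explicit; a computable bound would give a uniform decision procedure. Also, independence of the outputs is only shown to be sufficient for formal dynamic equivalence to imply analytic equivalence. Example~\ref{ex:two} shows that some condition is needed, and an exact dynamic counterpart of Gabrielov regularity has still to be found.

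\end{document}
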